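\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\radius}{\mathcal{R}}
\newcommand{\relu}{\mathsf{relu}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\wh}{\widehat}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\epsilon}{\varepsilon}

\title{Learning shallow networks one direction at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

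\begin{document}

\maketitle

\begin{abstract}
Chen and Narayanan showed that an arbitrary linear combination of $k$ ReLUs can be learned to error $\epsilon$ from $d$-dimensional Gaussian examples in time $(dk/\epsilon)^{O(k^2)}$. We give a short proof of this theorem that takes place in one dimension. To predict the label of a point, we project the examples onto the line through that point and fit $k$ scalar neurons to $O(k)$ scalar moments. The analysis consists of a variance bound and one use of Newton's interpolation formula. It needs no tensors, PCA, clustering, or validation.
\end{abstract}

\section{Introduction}

A one-hidden-layer ReLU network of width $k$ is a function
\begin{equation}\label{eq:f}
    f(x) \triangleq \sum_{i=1}^k \lambda_i\,\relu(\iprod{u_i,x})\,, \qquad u_1,\ldots,u_k\in\bS^{d-1}\,, \qquad \sum_{i=1}^k|\lambda_i|\le\radius\,,
\end{equation}
where $\relu(z)=\max(z,0)$. In the PAC learning problem for this class, the learner knows $k$, $\radius\ge1$ and a target error $0<\epsilon\le1/2$. It sees independent examples $(x_j,y_j)$, with $x_j$ drawn from the standard Gaussian measure $\gamma$ on $\R^d$ and $y_j=f(x_j)$. It must produce an estimator $\wh f$, of any form, with $\norm{f-\wh f}_{L_2(\gamma)}\le\epsilon$. Nothing is assumed about the signs of the $\lambda_i$ or the spacing of the $u_i$.

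Chen, Dou, Goel, Klivans, and Meka~\cite{CDGKM} first solved this problem in polynomial time for each fixed $k$. Chen and Narayanan~\cite{CN} reduced the runtime to $(dk\radius/\epsilon)^{O(k^2)}$, and Diakonikolas and Kane~\cite{DK} obtained $(dk\radius/\epsilon)^{O(k)}$. Correlational statistical query algorithms require complexity $d^{\Omega(k)}$~\cite{DKKZ}. Fully polynomial algorithms are now known when all the $\lambda_i$ are positive~\cite{Zheng,DDWZ} or only $O(1)$ of them are negative~\cite{LY}.

The purpose of this paper is to give a simpler proof of the main theorem of~\cite{CN}, which we obtain in the following form.

\begin{theorem}\label{thm:main}
    Given $(dk\radius/\epsilon)^{O(k)}$ Gaussian examples labeled by a network $f$ as in Eq.~\eqref{eq:f}, one can construct an estimator $\wh f$ such that $\norm{f-\wh f}_{L_2(\gamma)}\le\epsilon$ with probability at least $9/10$. Constructing $\wh f$, and evaluating it at any point, takes time $(dk\radius/\epsilon)^{O(k^2)}$.
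\end{theorem}

\noindent The proof ends in \S\ref{sec:final}. Our estimator, like that of~\cite{DK}, is not itself a network, and it does its work when it is evaluated. Two short supplements, neither of which is needed for Theorem~\ref{thm:main}, recover further features of the earlier algorithms. Remark~\ref{remark:linear} lowers the exponent in the runtime to $O(k)$, as in~\cite{DK}. Proposition~\ref{prop:proper} outputs an actual network, as the algorithm of~\cite{CN} does, within the same bounds as theirs.

\subsection{Comparison to~\cite{CN} and~\cite{DK}}

Both earlier proofs estimate the tensors $\sum_i\lambda_iu_i^{\otimes\ell}$, extract a low-dimensional subspace by PCA, and learn $f$ inside it. Most of their effort goes into showing that this subspace captures $f$ even when neurons nearly cancel. In~\cite{CN}, this takes a random contraction, a clustering of the neurons, a polynomial isolating each cluster, and two rounds of eigenvalue thresholding. In~\cite{DK}, it takes a bound on high-order moment tensors in terms of low-order ones, proved with tensor-valued Schur polynomials, together with the decay of the Hermite expansion of $\relu$.

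Our observation is that no subspace has to be found. By homogeneity it suffices to predict $f(\theta)$ for a unit vector $\theta$. With $z_i=\iprod{u_i,\theta}$, the number we want is $\sum_i\lambda_i\,\relu(z_i)$, and the examples projected onto $\theta$ reveal the moments $\sum_i\lambda_iz_i^\ell$ for $\ell=1$ and even $\ell$. Take \emph{any} bounded scalars $(\wh\lambda_i,\wh z_i)_{i\le k}$ with nearly the same moments. On the $2k$ points $z_i,\wh z_i$, the function $\relu$ nearly agrees with a polynomial of degree $O(k)$ whose coefficients are controlled. Hence $\sum_i\wh\lambda_i\,\relu(\wh z_i)$ is nearly the right answer. The fitted parameters need not be close to the true ones, and the fits for different $\theta$ need not be consistent with each other.

What we contribute is this reduction to one dimension; the tools are standard. The Hermite identity behind Lemma~\ref{lem:moment} is used throughout the works above, and its scalar form serves in~\cite{DDWZ} to test candidate weight vectors. Matching one-dimensional moments by grid search is familiar from learning Gaussian mixtures~\cite{MV}. Corollary~\ref{cor:compare} is a signed analogue, for one test function, of the moment comparison theorem of Wu and Yang~\cite{WY}, who also use Newton interpolation. Smoothing the test function before interpolating appears, for example, in~\cite[Appendix A.1]{Bui}. We invoke no result from any of these papers.

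\section{Preliminaries}

\paragraph{Notation.} Dividing the labels and $\epsilon$ by $\radius$, we assume from now on that $\radius=1$. We write $\norm{\cdot}$ for the Euclidean norm, and $\norm{p}_1$ for the sum of the absolute values of the entries of a vector or the coefficients of a polynomial. Runtime counts real arithmetic operations, and $0^0=1$. The moment orders and scalar parameters that we use range over
\[
    L\triangleq\{1\}\cup\{0,2,4,\ldots,4k\} \qquad\text{and}\qquad \cP\triangleq\{(a,z)\in\R^k\times[-1,1]^k:\norm{a}_1\le1\}\,.
\]

\subsection{Hermite polynomials}

Let $Z,G$ be independent standard normal variables. The Hermite polynomials are defined by $e^{st-s^2/2}=\sum_\ell\He_\ell(t)s^\ell/\ell!$, or equivalently by $\He_\ell(t)=\E[(t+\sqrt{-1}\,G)^\ell]$. We need three facts about them. First, if $W=\rho Z+\sqrt{1-\rho^2}\,G$ with $|\rho|\le1$, then $\E[e^{sW-s^2/2}\mid Z]=e^{\rho sZ-(\rho s)^2/2}$, so
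\begin{equation}\label{eq:mehler}
    \E[\He_\ell(W)\mid Z]=\rho^\ell\,\He_\ell(Z)\,.
\end{equation}
Second, Jensen's inequality gives
\begin{equation}\label{eq:fourth}
    \E[\He_\ell(Z)^4]\le\E[(Z^2+G^2)^{2\ell}]=4^\ell(2\ell)!\,.
\end{equation}
Third, $c_\ell\triangleq\E[\relu(Z)\He_\ell(Z)]$ satisfies $|c_\ell|\ge1/3$ for all $\ell\in L$. Indeed, $c_0=1/\sqrt{2\pi}$ and $c_1=1/2$. For even $\ell\ge2$, two integrations by parts give $c_\ell=\He_{\ell-2}(0)/\sqrt{2\pi}$, and $|\He_{\ell-2}(0)|=\E[G^{\ell-2}]\ge1$.

\subsection{Moments along a direction}

Given $N$ examples, $\theta\in\bS^{d-1}$ and $\ell\in L$, define
\begin{equation}\label{eq:moments}
    m_\ell(\theta)\triangleq\sum_{i=1}^k\lambda_i\iprod{u_i,\theta}^\ell \qquad\text{and}\qquad \wh m_\ell(\theta)\triangleq\frac{1}{c_\ell N}\sum_{j=1}^Ny_j\,\He_\ell(\iprod{x_j,\theta})\,,
\end{equation}
and let $\err(\theta)\triangleq\max_{\ell\in L}|\wh m_\ell(\theta)-m_\ell(\theta)|$.

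\begin{lemma}\label{lem:moment}
    For each fixed $\theta$, we have $\E[\wh m_\ell(\theta)]=m_\ell(\theta)$ for all $\ell\in L$, and $\E[\err(\theta)^2]\le(2k)^{O(k)}/N$.
\end{lemma}

\begin{proof}
    For $x\sim\gamma$, the standard normals $\iprod{u_i,x}$ and $\iprod{x,\theta}$ have correlation $\iprod{u_i,\theta}$. By Eq.~\eqref{eq:mehler},
    \[
        \E[\relu(\iprod{u_i,x})\,\He_\ell(\iprod{x,\theta})]=c_\ell\iprod{u_i,\theta}^\ell\,,
    \]
    which gives the first claim. The triangle inequality in $L_4(\gamma)$ gives $\E[f(x)^4]\le\E[Z^4]=3$. By Cauchy--Schwarz and Eq.~\eqref{eq:fourth}, the variance of $\wh m_\ell(\theta)$ is thus at most $9\sqrt{3\cdot4^\ell(2\ell)!}/N$. Summing over $\ell\in L$ gives the second claim.
\end{proof}

\section{Polynomial construction}

Fix $0<\delta\le1$ and put $K\triangleq(2/\delta^2)^{2k}$. We approximate $\relu$ on $2k$ points by a polynomial whose size does not depend on how close together the points are.

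\begin{lemma}\label{lem:poly}
    For any $2k$ points in $[-1,1]$, not necessarily distinct, there is a polynomial $p(z)=\sum_{\ell\in L}p_\ell z^\ell$ with $\norm{p}_1\le K$ that is within $\delta/2$ of $\relu$ at each of them.
\end{lemma}

\begin{proof}
    Let $t_0,\ldots,t_r\in[0,1]$, with $r<2k$, be the distinct squares of the points. Let $q$ be the polynomial of degree at most $r$ that agrees with $\phi(t)\triangleq\sqrt{t+\delta^2}$ at $t_0,\ldots,t_r$. By Newton's interpolation formula and the mean value theorem for divided differences,
    \[
        q(t)=\sum_{j=0}^r\frac{\phi^{(j)}(\xi_j)}{j!}\prod_{i<j}(t-t_i)\qquad\text{for some }\xi_0,\ldots,\xi_r\in[0,1]\,.
    \]
    Here $|\phi^{(j)}(\xi_j)|/j!=\bigl|\binom{1/2}{j}\bigr|(\xi_j+\delta^2)^{1/2-j}\le2\delta^{-2j}$ and $\norm{\prod_{i<j}(t-t_i)}_1\le2^j$. Therefore
    \[
        \norm{q}_1\le2\sum_{j<2k}(2/\delta^2)^j\le2(K-1)\,.
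    \]
    Take $p(z)=(z+q(z^2))/2$, so that $\norm{p}_1\le K$. Since $\relu(z)=(z+|z|)/2$, at each of the given points we have $p(z)-\relu(z)=(\sqrt{z^2+\delta^2}-|z|)/2\in[0,\delta/2]$.
\end{proof}

\noindent It follows that parameters with similar moments make similar predictions.

\begin{corollary}\label{cor:compare}
    For all $(a,z),(b,w)\in\cP$,
    \[
        \Bigl|\sum_ia_i\,\relu(z_i)-\sum_ib_i\,\relu(w_i)\Bigr|\le\delta+K\max_{\ell\in L}\Bigl|\sum_ia_iz_i^\ell-\sum_ib_iw_i^\ell\Bigr|\,.
    \]
\end{corollary}

\begin{proof}
    Apply Lemma~\ref{lem:poly} to the points $z_1,\ldots,z_k,w_1,\ldots,w_k$. Replacing $\relu$ by $p$ changes each sum on the left by at most $\delta/2$, and turns their difference into $\sum_{\ell\in L}p_\ell\bigl(\sum_ia_iz_i^\ell-\sum_ib_iw_i^\ell\bigr)$.
\end{proof}

\section{Algorithm and analysis}

Set
\begin{equation}\label{eq:params}
    \delta=\frac{\epsilon}{10\sqrt d}\qquad\text{and}\qquad\eta=\frac{\delta}{5kK}\,,
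\end{equation}
and let $\cP_\eta$ consist of the points of $\cP$ whose coordinates are all integer multiples of $\eta$. The learner draws and stores $N$ examples. Its estimator $\wh f$ is the function computed from them by Algorithm~\ref{alg:main}, with $\wh f(0)=0$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{LineFit}($x$)}
\label{alg:main}
    \KwIn{A point $x\ne0$ and the stored examples $(x_1,y_1),\ldots,(x_N,y_N)$}
    \KwOut{The prediction $\wh f(x)$}
    Set $\theta\gets x/\norm{x}$, and compute $\wh m_\ell(\theta)$ for $\ell\in L$ by Eq.~\eqref{eq:moments}.\;
    Find the lexicographically first $(\wh\lambda,\wh z)\in\cP_\eta$ minimizing $\max_{\ell\in L}\bigl|\sum_i\wh\lambda_i\wh z_i^{\,\ell}-\wh m_\ell(\theta)\bigr|$.\label{step:fit}\;
    \Return{$\norm{x}\sum_i\wh\lambda_i\,\relu(\wh z_i)$}\;
\end{algorithm}

\subsection{Error in one direction}

\begin{lemma}\label{lem:point}
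    For every $\theta\in\bS^{d-1}$, we have $|\wh f(\theta)-f(\theta)|\le2\delta+2K\,\err(\theta)$.
\end{lemma}

\begin{proof}
    Let $z_i=\iprod{u_i,\theta}$. Then $(\lambda,z)\in\cP$ has moments $m_\ell(\theta)$, and $f(\theta)=\sum_i\lambda_i\,\relu(z_i)$. Rounding every coordinate of $(\lambda,z)$ toward zero gives a point of $\cP_\eta$, and changes the $\ell$-th moment by at most $k\eta+\ell\eta\le5k\eta$. So the minimum in Line~\ref{step:fit} is at most $5k\eta+\err(\theta)$, and the moments of $(\wh\lambda,\wh z)$ with orders in $L$ are within $5k\eta+2\,\err(\theta)$ of those of $(\lambda,z)$. Now apply Corollary~\ref{cor:compare}, using $5kK\eta=\delta$.
\end{proof}

\subsection{Putting everything together}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    By Lemma~\ref{lem:moment}, we can take $N=(2k)^{O(k)}K^2/\delta^2=(dk/\epsilon)^{O(k)}$ so that $\E[\err(\theta)^2]\le\delta^2/(4K^2)$ for each $\theta$. Both $f$ and $\wh f$ are positively homogeneous, so Lemma~\ref{lem:point} gives
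    \[
        \E\bigl[(\wh f(x)-f(x))^2\bigr]\le9\delta^2\norm{x}^2\qquad\text{for every }x\in\R^d\,,
    \]
    where the expectation is over the examples. Integrating over $x\sim\gamma$ yields $\E\norm{\wh f-f}_{L_2(\gamma)}^2\le9\delta^2d<\epsilon^2/10$, and Markov's inequality gives the error guarantee. An evaluation of $\wh f$ takes $(N+|\cP_\eta|)\cdot\mathrm{poly}(d,k)$ operations plus the time to list $\cP_\eta$, which lies in a grid of at most $(3/\eta)^{2k}=(dk/\epsilon)^{O(k^2)}$ points.
\end{proof}

\begin{remark}[A linear exponent]\label{remark:linear}
    Only the search in Line~\ref{step:fit} has a quadratic exponent. It can be replaced by Hankel systems of the kind used in Prony's method and Pad\'e approximation, which recovers the $(dk/\epsilon)^{O(k)}$ runtime of~\cite{DK}.

    Fix $\theta$, drop it from the notation, and let $t_i=\iprod{u_i,\theta}^2$. For $|z|\le1$, the integrand in $\frac{\pi}{2}|z|=\int_0^\infty\frac{z^2}{z^2+s^2}\,ds$ is nonincreasing and at most $\min(1,s^{-2})$. Its Riemann sum over $S=\{\delta,2\delta,\ldots,\lceil\delta^{-2}\rceil\delta\}$ therefore has error at most $2\delta$, and
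    \begin{equation}\label{eq:riemann}
        \Bigl|f(\theta)-\frac{m_1}{2}-\frac{\delta}{\pi}\sum_{s\in S}F_s\Bigr|\le\delta\,,\qquad\text{where }F_s\triangleq\sum_i\frac{\lambda_it_i}{t_i+s^2}\,.
    \end{equation}
    Fix $s\in S$, and let $q\in\R^k$ list the coefficients of the Newton interpolant of $1/(t+s^2)$ at the distinct $t_i$. As in Lemma~\ref{lem:poly}, $\norm{q}_1\le\sum_{j<k}2^j\delta^{-2j-2}\le K$. For $0\le j,l<k$, put $b_j=m_{2j+2}$ and $H_{jl}=m_{2j+2l+4}+s^2m_{2j+2l+2}$. Then $H$ is symmetric, $Hq=b$, and $F_s=\iprod{b,q}$.

    Form $\wh H,\wh b$ from the $\wh m_\ell$ in the same way, and let $\wh q$ minimize $\norm{\wh H\wh q-\wh b}_\infty$ subject to $\norm{\wh q}_1\le K$. This is a linear program with $O(k)$ variables and constraints, so enumerating its vertices takes time $2^{O(k)}$. Since $q$ is feasible, $\norm{H\wh q-b}_\infty\le2(2+s^2)K\,\err$. As $s\le2/\delta$, we get
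    \[
        |\iprod{\wh b,\wh q}-F_s|=|\iprod{\wh b-b,\wh q}+\iprod{q,H\wh q-b}|\le O(K^2\delta^{-2})\,\err\,.
    \]
    Substituting $\wh m_1$ and these estimates into Eq.~\eqref{eq:riemann} predicts $f(\theta)$ to within $\delta+O(K^2\delta^{-3})\,\err$. The proof of Theorem~\ref{thm:main} now applies with $N=(2k)^{O(k)}K^4/\delta^8$.
\end{remark}

\section{Returning a network}

If the estimator is required to be a network, we can add the PCA step of~\cite{DK} and a search over a net as in~\cite{CN}. The main difficulty in those papers, showing that the PCA subspace captures $f$, becomes one more application of Corollary~\ref{cor:compare}. As they do, we treat the singular value decomposition as a polynomial-time primitive.

\begin{proposition}\label{prop:proper}
    With $(dk\radius/\epsilon)^{O(k^2)}$ time and examples, one can find a network $h$ of the form in Eq.~\eqref{eq:f} such that $\norm{f-h}_{L_2(\gamma)}\le\epsilon$ with probability at least $9/10$.
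\end{proposition}

\begin{proof}
    Keep $\radius=1$ and the parameters in Eq.~\eqref{eq:params}. For $\ell\in L\setminus\{0\}$, consider the symmetric tensors
    \[
        T_\ell\triangleq\sum_i\lambda_iu_i^{\otimes\ell}\qquad\text{and}\qquad\wh T_\ell\triangleq\frac{1}{c_\ell N}\sum_jy_j\,\E_{g\sim\gamma}\bigl[(x_j+\sqrt{-1}\,g)^{\otimes\ell}\bigr]\,.
    \]
    For unit $\theta$, their values at $(\theta,\ldots,\theta)$ are $m_\ell(\theta)$ and $\wh m_\ell(\theta)$. Such values determine a symmetric tensor, so $\E[\wh T_\ell]=T_\ell$. Each entry of the inner expectation is a product of Hermite polynomials in distinct coordinates of $x_j$, of total degree $\ell$. It therefore obeys the bound in Eq.~\eqref{eq:fourth}, and each entry of $\wh T_\ell$ has variance at most $(2k)^{O(k)}/N$ as before.

    Flatten each $T_\ell$ to a $d\times d^{\ell-1}$ matrix, and place these side by side to form $A$, which has rank at most $k$. Define $\wh A$ likewise. With $N=(dk/\epsilon)^{O(k)}$, Markov's inequality gives $\norm{\wh A-A}_F\le\eta$ with probability at least $19/20$. Assume this holds. Let $\Pi$ project onto the span $V$ of the top $\min(k,d)$ left singular vectors of $\wh A$. By the Eckart--Young theorem, $\norm{(I-\Pi)\wh A}_{\sf op}\le\eta$, and hence $\norm{(I-\Pi)A}_{\sf op}\le2\eta$.

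    For unit $\theta$, replace the arguments of $T_\ell(\theta,\ldots,\theta)$ by $\Pi\theta$ one at a time. Each replacement changes the value by at most $2\eta$. So the pairs $(\lambda,(\iprod{u_i,\theta})_i)$ and $(\lambda,(\iprod{u_i,\Pi\theta})_i)$ have moments within $8k\eta$ of each other for all $\ell\in L$, and Corollary~\ref{cor:compare} gives
    \[
        |f(\theta)-f(\Pi\theta)|\le\delta+8kK\eta\le3\delta\,.
    \]

    Fix an orthonormal basis of $V$. Let $\cH$ be the set of networks $\sum_{i=1}^ka_i\,\relu(\iprod{v_i,\cdot})$ with $\norm{a}_1\le1$, $v_i\in V$ and $\norm{v_i}\le1$, in which the $a_i$ and the coordinates of the $v_i$ are multiples of $\delta/k$. It can be listed from a grid of at most $(3k/\delta)^{k^2+k}$ points. Rounding the $\lambda_i$ and the coordinates of the $\Pi u_i$ toward zero changes $f(\Pi\theta)$ by at most $2\delta$. Thus some member of $\cH$ is within $5\delta\sqrt d=\epsilon/2$ of $f$ in $L_2(\gamma)$.

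    Every $h\in\cH$ has $\E_\gamma[(f-h)^4]\le48$. By Chebyshev's inequality and a union bound, $O(|\cH|/\epsilon^4)$ fresh examples estimate all the squared errors $\norm{f-h}_{L_2(\gamma)}^2$ to within $\epsilon^2/4$, with probability at least $19/20$. The empirical minimizer then has squared error at most $3\epsilon^2/4$. Return it, after absorbing each $\norm{v_i}$ into $a_i$.
\end{proof}

\end{document}
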